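# Optimal Teaching of Sparse Polynomials in the Average Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labeled examples are needed, on average, to single out an $s$-sparse polynomial over $\mathrm{GF}(2)$ in $n$ variables. For every $2\le s\le 2^{n/\log^2 n}$, this average teaching dimension is
$$\Theta\left(\frac{ns}{\log s}\right).$$
Lee, Servedio and Wan proved the upper bound $O(ns)$ for $s\le(1-\epsilon)\log n$. For larger $s$, the only previous bound we know of is the worst-case bound $n^{O(\log s)}$.

We also show that the average is $O(ns)$ up to $s=2^{\Omega(n)}$, and we determine it to within a factor of $s^{o(1)}$ for all $s$.

Finally, we bound the number of examples needed for each individual polynomial. Every polynomial with exactly $s$ monomials can be taught with $O(ns^2)$ examples, and this is tight for some polynomials.

## 1 Introduction

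This paper is about teaching sparse polynomials over $\mathrm{GF}(2)$. A function $\{0,1\}^n\to\{0,1\}$ can be written in exactly one way as a sum modulo 2 of distinct monomials $x^T=\prod_{v\in T}x_v$, where $T\subseteq[n]$. We write $\mathbb P_{n,s}$ for the class of functions in which this sum has at most $s$ monomials. Logarithms are to base 2.

### 1.1 Teaching in the Average Case

In the teaching model of Goldman and Kearns [7] and Shinohara and Miyano [14], a teacher knows a target $h$ in a class $C$ and chooses the examples. A *teaching set* for $h$ is a set of assignments on which no other member of $C$ agrees with $h$. For $h\in\mathbb P_{n,s}$, let $\mathrm{TD}_{n,s}(h)$ be the size of a smallest teaching set. The *average teaching dimension* is
$$\mathrm{ATD}(n,s)=\frac1{|\mathbb P_{n,s}|}\sum_{h\in\mathbb P_{n,s}}\mathrm{TD}_{n,s}(h).$$

The average is studied because the maximum is often set by a few degenerate targets. Kushilevitz et al. [9] showed that the average is $O(\sqrt{|C|})$ for every class. Anthony et al. [1] proved the bound $O(n^2)$ for halfspaces. Balbach [2] proved the bound $O(n)$ for 1-decision lists and 2-term DNF. Lee, Servedio and Wan [10] proved the bound $O(ns)$ for $s$-term DNF and $s$-term monotone DNF, for all $s$ up to $2^{\Theta(n)}$.

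For polynomials, the results of Roth and Benedek [12] and Clausen et al. [6] place the maximum of $\mathrm{TD}_{n,s}$ between $\binom n{\le\lfloor\log s\rfloor}$ and $\binom n{\le\lfloor\log s\rfloor+1}$. Lee, Servedio and Wan [10] proved $\mathrm{ATD}(n,s)=O(ns)$, but only for $s\le(1-\epsilon)\log n$. This leaves open whether polynomials with many monomials are teachable in the average case, as DNF formulas are. As far as we know, no polynomial bound has been proved even for $s=n$.

We answer this question.

**Theorem 1.** *Let $n\ge2$ and $2\le s\le 2^n$.*

1. *If $s\le2^{n/200}$, then*
$$\mathrm{ATD}(n,s)=O\left(\frac{ns}{\log s}+s(\log\log s)^2\right).$$
2. *If $s\le 2^{n/4}/20$, then $\mathrm{ATD}(n,s)=O(ns)$.*
3. *In all cases, $\mathrm{ATD}(n,s)\le s\cdot n^{O(\log n)}$.*

The next theorem shows that the first summand in item 1 is necessary.

**Theorem 2.** *For every $1\le s\le 2^n$,*
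$$\mathrm{ATD}(n,s)\ge\frac{ns}{4\log(s+1)}.$$

Thus $\mathrm{ATD}(n,s)=\Theta(ns/\log s)$ for $2\le s\le2^{n/\log^2n}$. In this range $\log|\mathbb P_{n,s}|=\Theta(ns)$, so the teacher saves a factor of $\log s$ over every learner that asks membership queries. For larger $s$ our bounds do not match. They differ by a factor of $O(\log^2n)$ up to $s=2^{n/200}$, and by a factor of $s^{o(1)}$ after that.

### 1.2 Teaching a Given Polynomial

The lower bound in [6, 12] concerns the zero polynomial. One may ask which other polynomials are hard to teach. Up to a polynomial factor, the answer depends only on how far the number of monomials falls below $s$.

**Theorem 3.** *Let $h\in\mathbb P_{n,s}$ have exactly $t$ monomials. Then*
$$\mathrm{TD}_{n,s}(h)\le(t+1)^2\binom n{\le\lfloor\log(s-t+1)\rfloor+1},$$
*and if $t<s$, then $\mathrm{TD}_{n,s}(h)\ge\binom n{\le\lfloor\log(s-t)\rfloor}$.*

*In particular, $\mathrm{TD}_{n,s}(h)\le(n+1)(s+1)^2$ when $t=s$. For every fixed integer $c\ge1$ and $s=\binom n{\le c}$, some polynomial with exactly $s$ monomials needs $\Omega(ns^2)$ examples.*

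By the last statement, Theorem 1 cannot be proved from the number of monomials alone.

## 2 Techniques

This section outlines the three proofs and the sources of the ideas in them.

### 2.1 Upper Bound

Our construction has parallels with two ideas in Bshouty's learning algorithm for sparse polynomials [3]. The first is to probe the target with assignments that set about $\log s$ variables of each monomial to zero. He draws them from a biased product distribution, and so avoids enumerating a Hamming ball. A random monomial contains half of the variables, so in our setting these are assignments with $O(\log s)$ zeros. The second idea is to do the expensive work on a polynomial in few variables, and then to recover the original variables at an additive cost.

A fixed set of $q$ assignments is a teaching set for at most $2^q$ targets. To get below $ns$, the teacher therefore cannot simply sample. We arrange the zeros in subcubes and add examples that depend on the target.

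Fix a set $J$ of about $\log s$ variables, and put each monomial $x^T$ in the *bucket* $T\cap J$. The $O(s)$ assignments whose zeros lie in $J$ give the parity of every bucket. If we repeat them with each possible extra zero, then a consistent polynomial $f$ that differs from $h$ in a bucket must differ there in at least four monomials. With four disjoint sets $J$, an expansion argument in the style of [15] shows that such an $f$ has more monomials than $h$. This gives $O(ns)$ examples.

Kang et al. [8] use buckets of this kind to recover a real polynomial with random monomials from $O(ns)$ queries. Teaching asks for more than recovery, since the examples must also exclude polynomials that were built to cancel on them.

To save the factor $\log s$, we teach in this way only the first $O(\log s)$ variables. This matches the monomials of $f$ to those of $h$. One positive example per monomial then forces each monomial of $f$ to be contained in its partner. It remains to rule out deletions of variables. A deletion moves a monomial to a bucket with a smaller label, so a highest bucket that loses a monomial receives none. We use this to exclude all deletions in a block of $\Theta(\log s)$ variables with $O(s)$ examples.

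The first $O(\log s)$ variables cost $O(s\log s)$ examples, which dominates when $s>2^{\sqrt n}$. Section 5 lowers this cost to $O(s(\log\log s)^2)$.

### 2.2 Lower Bound

The choice of distribution in [3] rests on the fact that a nonzero polynomial with $s$ monomials is nonzero at an assignment with at most $\log s$ zeros [6, 12]. We apply this fact to the description of the target.

Take one unknown for each occurrence of a variable in $h$, indicating whether that occurrence is deleted. The label of an example is an $s$-sparse polynomial in these unknowns. Consistency with $q$ examples is then expressed by a polynomial with at most $(s+1)^q$ monomials. Hence some consistent polynomial keeps at most $q\log(s+1)$ occurrences.

### 2.3 Bounds for a Given Polynomial

The rank of the matrix $(h(a\wedge b))_{a,b}$ is the number of monomials of $h$; see [4]. We use a nonsingular submatrix indexed by the monomials of $h$. Pairwise meets of assignments also appear in the learning algorithm of Schapire and Sellie [13]. This submatrix leaves a consistent polynomial only $s-t$ free dimensions, and we show that about $\log(s-t)$ further zeros expose all of them. The last step follows the method of Vasilevskii [16] and Chow [5] for testing automata.

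## 3 Definitions and Preliminary Results

We identify a monomial with its set of variables, and a polynomial with its set of monomials. Thus $|f|$ is the number of monomials of $f$, and $f+h$ is a symmetric difference. The *length* of $f$ is $\mathrm{len}(f)=\sum_{T\in f}|T|$. We write $\bar T=[n]\setminus T$.

We describe an example by its set of zeros. For $Z\subseteq[n]$, let $f[Z]$ be the value of $f$ at the assignment that is 0 on $Z$ and 1 elsewhere. That is,
$$f[Z]=|\{T\in f: T\cap Z=\emptyset\}|\bmod 2.$$

The first lemma is from [6, 12] and is Lemma 2 in [3]. We include a short proof.

**Lemma 1.** *If $f\ne0$, then $f[Z]=1$ for some $Z$ with $|Z|\le\log|f|$.*

*Proof.* Take an inclusion-minimal $Z$ with $f[Z]=1$. Substituting 1 for the variables outside $Z$ turns $f$ into $\prod_{v\in Z}(1+x_v)$, which has $2^{|Z|}$ monomials. The substitution does not increase the number of monomials. ∎

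For $U\subseteq J\subseteq[n]$, the *bucket* $U$ of $f$ consists of the monomials $T\in f$ with $T\cap J=U$. Let $f_{J,U}$ be the sum of $x^{T\setminus J}$ over these monomials. No cancellation occurs in this sum. For disjoint sets $J$ and $L$, let
$$\mathcal C(J,L,r)=\{Y\cup B:\ Y\subseteq J,\ B\subseteq L,\ |B|\le r\}.$$
This set has $2^{|J|}\binom{|L|}{\le r}$ examples.

**Lemma 2.** *If $f$ and $h$ agree on $\mathcal C(J,L,r)$, then $f_{J,U}[B]=h_{J,U}[B]$ for every $U\subseteq J$ and every $B\subseteq L$ with $|B|\le r$.*

*In particular, if $L=\bar J$, then every nonempty bucket of $f+h$ has at least $2^{r+1}$ monomials.*

*Proof.* We claim that
$$f_{J,U}[B]=\sum_{J\setminus U\subseteq Y\subseteq J}f[Y\cup B].$$
A monomial $T$ contributes to the right side only if $T\cap B=\emptyset$ and $T\cap J\subseteq U$. In that case it contributes $2^{|U\setminus T|}$ times, which is odd exactly when $T\cap J=U$. This proves the claim and the first statement. For the second statement, apply Lemma 1 to $(f+h)_{J,U}$. ∎

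We next prove the upper bound of Theorem 3.

**Lemma 3.** *Let $|h|=t\le s$, let $r=\lfloor\log(s-t+1)\rfloor$, and let $\mathcal A=\{\emptyset\}\cup\{\bar T:T\in h\}$. Then*
$$\{A\cup A'\cup B:\ A,A'\in\mathcal A,\ |B|\le r+1\}$$
*is a teaching set for $h$ in $\mathbb P_{n,s}$.*

*Proof.* For a polynomial $f$, let $\phi_f(Z)\in\mathrm{GF}(2)^f$ be the vector whose entry at $T\in f$ is 1 if and only if $T\cap Z=\emptyset$. Writing $*$ for the entrywise product, we have
$$\phi_f(Z\cup Z')=\phi_f(Z)*\phi_f(Z'),\qquad f[Z\cup Z']=\langle\phi_f(Z),\phi_f(Z')\rangle.$$
The entry of $\phi_h(\bar T)$ at $T'$ is 1 if and only if $T'\subseteq T$. So the vectors $\phi_h(\bar T)$, $T\in h$, form a unitriangular basis of $\mathrm{GF}(2)^h$, and their Gram matrix is nonsingular.

Let $f\in\mathbb P_{n,s}$ agree with $h$ on the examples. The vectors $\phi_f(\bar T)$, $T\in h$, have the same Gram matrix, so they are linearly independent. Hence $W=\mathrm{span}\{\phi_f(A):A\in\mathcal A\}$ satisfies $\dim W^\perp\le s-t$.

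We first show that the vectors $\phi_f(A\cup B)$ with $A\in\mathcal A$ and $|B|\le r$ span $\mathrm{GF}(2)^f$. Suppose some $y\neq0$ is orthogonal to all of them. View $y$ as a polynomial made of monomials of $f$, so that $\langle y,\phi_f(Z)\rangle=y[Z]$. Since $y\ne0$ and $\emptyset\in\mathcal A$, there are $A\in\mathcal A$ and $B$ with $y[A\cup B]=1$. Choose such a pair with $|B|$ minimal. Then $|B|\ge r+1$.

By minimality, $y*\phi_f(B')\in W^\perp$ for every $B'\subsetneq B$. Also, for $B',B''\subsetneq B$,
$$\langle y*\phi_f(B'),\ \phi_f(A\cup(B\setminus B''))\rangle=y[A\cup B'\cup(B\setminus B'')],$$
which is 1 if and only if $B''\subseteq B'$. This matrix is unitriangular, so the $2^{|B|}-1$ vectors $y*\phi_f(B')$ are independent. Therefore $2^{r+1}-1\le s-t$, contradicting the definition of $r$.

Now put $\psi(Z)=(\phi_f(Z),\phi_h(Z))$. Let $\Gamma$ be the linear space of pairs $(u,w)$ such that
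$$\langle u,\phi_f(A')\rangle=\langle w,\phi_h(A')\rangle\quad\text{for all }A'\in\mathcal A.$$
In such a pair $u$ determines $w$, because the vectors $\phi_h(A')$ span $\mathrm{GF}(2)^h$. The examples say that $\psi(A\cup B)\in\Gamma$ for $A\in\mathcal A$ and $|B|\le r+1$. Those with $|B|\le r$ span $\Gamma$, since their first components span $\mathrm{GF}(2)^f$.

It follows that $\Gamma$ is closed under the entrywise product with every $\psi(\{v\})$. It contains $\psi(\emptyset)$, so it contains every $\psi(Z)$. Taking $A'=\emptyset$ gives $f[Z]=h[Z]$ for all $Z$. ∎

### 3.1 The Reductions

By a *random polynomial* we mean $h=x^{T_1}+\cdots+x^{T_s}$, where $T_1,\ldots,T_s$ are independent uniform subsets of $[n]$. The first reduction passes from the average over the class to a random polynomial.

**Lemma 4.** *Let $s\le2^{n-2}$.*

1. *$\mathrm{ATD}(n,s)$ is at most $2s$ plus the average of $\mathrm{TD}_{n,s}$ over the polynomials with exactly $s$ monomials.*
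2. *Suppose also that $s\le2^{n/2}$. Let $h$ be a random polynomial and let $X\ge0$ be a random variable with $\Pr[\mathrm{TD}_{n,s}(h)>X]\le\eta$. Then*
$$\mathrm{ATD}(n,s)\le2s+2\mathbf E[X]+2\eta(n+1)(s+1)^2.$$

*Proof.* Let $N=2^n$. For $1\le t\le s$ we have $\binom N{t-1}/\binom Nt\le s/(N-s)$. Summing a geometric series, the fraction of the class with fewer than $s$ monomials is at most $s/(N-2s)\le2s/N$. Every polynomial can be taught with $N$ examples. This proves item 1.

For item 2, the sets $T_i$ are distinct with probability at least $1-\binom s2/N\ge1/2$. Conditioned on this, $h$ is uniform among the polynomials with exactly $s$ monomials. For such $h$, Lemma 3 gives the bound $(n+1)(s+1)^2$, which we use when $\mathrm{TD}_{n,s}(h)>X$. ∎

Taking $X=0$ and $\eta=1$ gives $\mathrm{ATD}(n,s)=O(ns^2)$. So in proving items 1 and 2 of Theorem 1 we may assume that $s$ exceeds any fixed constant. We say that $s$ is *large* when we use this assumption. Put
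$$k=\lceil\log s\rceil,\qquad b=\lfloor\log(s/k)\rfloor.$$
Then $s/(2k)<2^b\le s/k$, and $b\ge k/2$ for large $s$.

The second reduction lowers the number of variables.

**Lemma 5** ($\mathbb P_{n,s}\to\mathbb P_{100k,s}$)**.** *Let $s$ be large and $m=100k\le n$. Let $h$ be a random polynomial and $g=\sum_ix^{T_i\cap[m]}$. There is a random variable $X\ge 0$ with $\mathbf E[X]=O(ns/\log s)$ such that, with probability at least $1-s^{-2}$,*
$$\mathrm{TD}_{n,s}(h)\le\mathrm{TD}_{m,s}(g)+X.$$

*Proof.* The probability that $T_i\cap[m]\subseteq T_j$ for some $i\ne j$ is at most $s^2(3/4)^m\le s^{-2}$. The teaching set below works whenever there is no such pair.

Let $L=[10k]$, and let $\chi_i\in\mathrm{GF}(2)^L$ be the indicator vector of $L\setminus T_i$. Cover $\bar L$ by at most $\lceil n/b\rceil$ fixed subsets of $\bar L$, each of size exactly $b$. We call them *blocks*, and they may overlap. A block $J$ is *good* if, for every $U\subseteq J$, the vectors $\chi_i$ with $T_i\cap J=U$ are linearly independent. Otherwise it is *bad*. The examples are listed in Figure 1.

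> **Teach**$(h)$
>
> 1. Take a smallest teaching set for $g$ in $\mathbb P_{m,s}$, viewed as a family of subsets of $[n]$.
> 2. Add $\bar T_i$ for every $i$.
> 3. For every good block $J$, add $\mathcal C(J,L,1)$.
> 4. For every bad block $J$, add $\bar T_i\cup\{v\}$ for every $i$ and every $v\in T_i\cap J$.

*Figure 1: Extending a teaching set from $m$ variables to $n$ variables.*

Let $f\in\mathbb P_{n,s}$ agree with $h$ on these examples. By step 1, substituting 1 for the variables outside $[m]$ turns $f$ into $g$. Since $g$ has $s$ monomials, $f$ has exactly $s$ monomials. They can be numbered $T'_1,\ldots,T'_s$ so that $T'_i\cap[m]=T_i\cap[m]$.

For $j\ne i$, neither $T_j$ nor $T_j'$ is contained in $T_i$. Hence $h[\bar T_i]=1$, and step 2 gives $T_i'\subseteq T_i$. It remains to show that $T_i'\cap J=T_i\cap J$ for every $i$ and every block $J$.

If $J$ is bad and $v\in T_i\cap J$, then $h[\bar T_i\cup\{v\}]=0$, so step 4 gives $v\in T_i'$.

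Now let $J$ be good, and suppose that $K=\{i:T_i'\cap J\ne T_i\cap J\}$ is nonempty. Let $U$ be a largest set of the form $T_i\cap J$ with $i\in K$. No $j\in K$ has $T'_j\cap J=U$, since $T_j\cap J$ would then be larger than $U$. So bucket $U$ of $f$ consists of the monomials $T_j'$ with $j\notin K$ and $T_j\cap J=U$. Since $T_j'\cap L=T_j\cap L$, for every $v\in L$ we have
$$f_{J,U}[\{v\}]+h_{J,U}[\{v\}]=\sum_{j\in K,\ T_j\cap J=U}\chi_j(v).$$
The left side is 0 by step 3 and Lemma 2. Thus a nonempty sum of independent vectors vanishes, a contradiction. Therefore $f=h$.

It remains to count the examples. A block is bad only if some nonempty set of indices lies in one bucket and has $\sum\chi_i=0$. Since $J$ and $L$ are disjoint, this has probability at most
$$\sum_{t\ge1}\binom st2^{-b(t-1)}2^{-10k}\le2^b(1+2^{-b})^s2^{-10k}\le2^ke^{2k}2^{-10k}\le2^{-6k}.$$
A good block uses $2^b(10k+1)\le11s$ examples, and a bad block uses at most $sb$. So the number $X$ of examples in steps 2–4 satisfies
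$$\mathbf E[X]\le s+12s\lceil n/b\rceil=O(ns/\log s).\qquad∎$$

### 3.2 The Teaching Set for Few Variables

The next lemma holds for any number of variables. Its cost is linear in $n$, so we mostly use it after the reduction to $100k$ variables.

**Lemma 6.** *Let $J_1,\ldots,J_4$ be disjoint subsets of $[n]$ of size $a$. Put $M=2^a$ and $\tau=M^2/(100s)$, and suppose that $\tau\ge2$. The set*
$$\mathcal Z=\bigcup_{j=1}^4\mathcal C(J_j,\bar J_j,1)$$
*has at most $4Mn$ examples. With probability at least $1-6/\tau^2$, a random polynomial $h$ has the following property: if $f\in\mathbb P_{n,s}$ agrees with $h$ on $\mathcal Z$ and $|h\setminus f|\le\tau$, then $f=h$.*

*In particular, if $s\ge2$ and $n\ge4\log(20s)$, then $\mathrm{TD}_{n,s}(h)\le80ns$ with probability at least $1-6/s^2$.*

*Proof.* Call a nonempty set $K\subseteq[s]$ *crowded* if, for each $j$, the sets $T_i\cap J_j$ with $i\in K$ take at most $|K|/2$ distinct values. A singleton is never crowded.

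Fix $K$ of size $t\ge2$ and fix $j$. If there are at most $t/2$ values, then at least $t/2$ indices repeat the value of an earlier index. Given the earlier values, each index does so with probability at most $t/M$. So this event has probability at most $2^t(t/M)^{t/2}$. The four events are independent. Hence a crowded set of size at most $\tau$ exists with probability at most
$$\sum_{2\le t\le\tau}\left(\frac{es}t\right)^t\left(\frac{16t^2}{M^2}\right)^t\le\sum_{2\le t\le\tau}\left(\frac t{2\tau}\right)^t\le\frac1{\tau^2}\sum_{t\ge2}\frac{t^2}{2^t}\le\frac6{\tau^2}.$$

Assume there is no such set. Then the $T_i$ are distinct, since two equal sets would form a crowded pair. Let $f$ be as in the lemma and let $K=\{i:T_i\notin f\}$. Since $|f|\le s=|h|$, we have $|f\setminus h|\le|K|$, and so $|f+h|\le2|K|$.

If $K$ is empty, then $f=h$. Otherwise $K$ is not crowded, so for some $J_j$ more than $|K|/2$ buckets of $f+h$ are nonempty. By Lemma 2, each has at least four monomials. Thus $|f+h|>2|K|$, a contradiction.

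For the last statement, choose $a$ with $10s\le M<20s$. Then $\tau\ge s$, so the condition $|h\setminus f|\le\tau$ always holds. ∎

### 3.3 The Upper Bounds

We can now prove a first bound of order $ns/\log s$. It is tight for $s\le2^{\sqrt n}$.

**Theorem 4.** *If $2\le s\le2^{n/200}$, then $\mathrm{ATD}(n,s)=O(ns/\log s+s\log s)$.*

*Proof.* We may assume that $s$ is large. We have $m=100k\le n$, and the polynomial $g$ in Lemma 5 is a random polynomial in $m$ variables. By Lemmas 5 and 6, $\mathrm{TD}_{n,s}(h)\le80ms+X$ with probability at least $1-7/s^2$. Now apply Lemma 4. ∎

*Proof of Theorem 1, item 2.* Here $n\ge4\log(20s)$. By Lemma 6, we can apply Lemma 4 with $X=80ns$ and $\eta=6/s^2$. ∎

*Proof of Theorem 1, item 3.* If $s>2^{n-2}$, take all $2^n<4s$ examples. Otherwise, by Lemma 4, it suffices to consider a uniform $h$ with exactly $s$ monomials.

Fix $J$ of size $k$, and let $r=\lceil\log(4n)\rceil$ and $q=2^r$. Some bucket of $h$ has $q$ or more monomials with probability at most
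$$2^k\binom{2^{n-k}}q\left(\frac s{2^n}\right)^q\le\frac{2^n}{q!}\le2^{-n}.$$
These polynomials add at most 1 to the average.

For any other $h$, suppose that $f\ne h$ agrees with $h$ on $\mathcal C(J,\bar J,r)$. By Lemma 2, every nonempty bucket of $f+h$ has at least $2q$ monomials, and fewer than $q$ of them belong to $h$. Hence $|f|>|h|=s$. So $\mathcal C(J,\bar J,r)$ is a teaching set, and its size is at most $2s(n+1)^r$. ∎

## 4 Lower Bounds

This section proves Theorem 2 and the lower bounds of Theorem 3. We begin with a bound that holds for every polynomial.

**Lemma 7.** *For every $h\in\mathbb P_{n,s}$,*
$$\mathrm{TD}_{n,s}(h)\ge\frac{\mathrm{len}(h)}{\log(s+1)}.$$

*Proof.* Introduce a Boolean unknown $y_{T,v}$ for every $T\in h$ and $v\in T$. Let $h_y\in\mathbb P_{n,s}$ be obtained from $h$ by deleting $v$ from $T$ whenever $y_{T,v}=1$, and then reducing modulo 2. Then $h_0=h$, and $\mathrm{len}(h_y)$ is at most the number of zeros of $y$. For every example $Z$,
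$$h_y[Z]=\sum_{T\in h}\ \prod_{v\in T\cap Z}y_{T,v}.$$

Let $\mathcal Z$ be a teaching set for $h$ of size $q$, and define
$$Q(y)=\prod_{Z\in\mathcal Z}\bigl(1+h[Z]+h_y[Z]\bigr).$$
Then $Q(y)=1$ if and only if $h_y$ agrees with $h$ on $\mathcal Z$. In particular $Q(0)=1$. Each factor has at most $s+1$ monomials, so $Q$ has at most $(s+1)^q$.

By Lemma 1, some $y$ with at most $q\log(s+1)$ zeros satisfies $Q(y)=1$. Since $\mathcal Z$ is a teaching set, $h_y=h$. Therefore $\mathrm{len}(h)\le q\log(s+1)$. ∎

*Proof of Theorem 2.* Let $h$ be uniform in $\mathbb P_{n,s}$ and let $N=2^n$. For $t\le s/2$ we have $t\le s-t\le N-t$, and so $\binom N{s-t}\ge\binom Nt$. Pairing the sizes $t$ and $s-t$ gives $\mathbf E|h|\ge s/2$. All monomials are equally likely to be in $h$, so
$$\mathbf E[\mathrm{len}(h)]=\frac n2\,\mathbf E|h|\ge\frac{ns}4.$$
Now apply Lemma 7. ∎

For Theorem 3 we use the indicators of single assignments, as in [3, 6, 12].

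*Proof of Theorem 3.* The upper bound is Lemma 3. For the lower bounds, let
$$\delta_Z=\prod_{v\notin Z}x_v\prod_{v\in Z}(1+x_v).$$
Its monomials are the $2^{|Z|}$ sets $\bar Y$ with $Y\subseteq Z$. The polynomials $h$ and $h+\delta_Z$ differ only at the example $Z$. So if $|h+\delta_Z|\le s$, then $Z$ is in every teaching set for $h$.

When $t<s$, this holds for all $Z$ with $|Z|\le\log(s-t)$, which gives the first lower bound.

For the second, let $h$ be the sum of all $s=\binom n{\le c}$ monomials of degree at least $n-c$. If $|Z|=2c+1$, then exactly half of the monomials of $\delta_Z$ are in $h$, so $|h+\delta_Z|=s$. Hence $\mathrm{TD}_{n,s}(h)\ge\binom n{2c+1}=\Omega(ns^2)$ for fixed $c$. ∎

## 5 An Improved Teaching Set for Large $s$

This section proves item 1 of Theorem 1. The summand $s\log s$ in Theorem 4 is the cost of teaching the first $100k$ variables. We reduce it as follows.

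**Lemma 8.** *Let $s$ be large and $n=100k$. With probability $1-O(s^{-3/2})$, a random polynomial $h$ satisfies $\mathrm{TD}_{n,s}(h)=O(s\log^2k)$.*

We use the bounded differences inequality [11]. Let $F$ be a function of $q$ independent random variables, and suppose that changing one of them changes $F$ by at most $c$. Then each of the events $F\ge\mathbf EF+\gamma$ and $F\le\mathbf EF-\gamma$ has probability at most
$$\exp\bigl(-2\gamma^2/(qc^2)\bigr).\tag{1}$$

*Proof of Lemma 8.* Put
$$\sigma=s/k^{10},\qquad\Delta=s/k^4,\qquad\lambda=\lceil12\log k\rceil.$$
Partition $[n]$ into 100 *windows* of size $k$. For every window $J$, fix a set $L_J\subseteq\bar J$ of size $\lambda$. The examples are listed in Figure 2.

> **TeachFew**$(h)$
>
> 1. For every window $J$, take $\mathcal C(J,L_J,2)$.
> 2. Draw independent uniform sets $R_1,\ldots,R_{2s}\subseteq[n]$. Add all $\bar T_i$ and all $\bar R_j$.
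> 3. Add the set $\mathcal Z$ of Lemma 6 with $a=b$.

*Figure 2: A teaching set for a random polynomial in $100k$ variables.*

Step 1 uses $O(s\lambda^2)$ examples, step 2 uses $3s$, and step 3 uses at most $4\cdot2^bn\le400s$. In step 3 we have $\tau\ge s/(400k^2)$, so the property in Lemma 6 fails with probability $O(k^4/s^2)$. It therefore suffices to show that steps 1 and 2 force $|h\setminus f|=O(s/k^3)$, which is less than $\tau$ for large $s$.

For a window $J$, let $\chi_i$ be the indicator vector of $L_J\setminus T_i$ in $\mathrm{GF}(2)^{L_J}$. For $U\subseteq J$, define the matrix
$$G_{J,U}=\bigl(h_{J,U}[\{v,w\}]\bigr)_{v,w\in L_J}=\sum_{i:\,T_i\cap J=U}\chi_i\chi_i^{\top}.$$
Call a set *short* if it has fewer than $0.4n$ elements, and *long* otherwise. For a polynomial $u$, let $\rho(u)$ be the fraction of assignments on which $u$ is 1. Consider the following events.

1. $E_1$: For every window $J$, $\sum_U\operatorname{rank}G_{J,U}\ge s-\sigma$.
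2. $E_2$: For every window $J$, at most $\sigma$ indices $i$ have $|T_i\cap J|<0.4k$.
3. $E_3$: Every $T_i$ is long, and any two of the $3s$ sets $T_1,\ldots,T_s,R_1,\ldots,R_{2s}$ have a short intersection.
4. $E_4$: For every polynomial $u$ with at most $200\sigma$ monomials, the number of $i$ with $u[\bar T_i]=1$ is within $\Delta$ of $\rho(u)s$, and the number of $j$ with $u[\bar R_j]=1$ is within $\Delta$ of $2\rho(u)s$.

We first bound their probabilities.

For $E_1$, fix $J$ and let $D=s-\sum_U\operatorname{rank}G_{J,U}$. Suppose that a bucket has $c$ indices, and let $P$ be the matrix whose rows are their vectors $\chi_i$. If the rows are independent, then $P$ is surjective and $P^\top$ is injective, so $G_{J,U}=P^\top P$ has rank $c$. Hence $D$ is at most the number of indices whose bucket has dependent vectors.

Given the sets $T_i\cap J$, a bucket with $c$ indices has dependent vectors with probability at most $2^{c-\lambda}$. For the bucket of a fixed index, $\mathbf E[2^c]=2(1+2^{-k})^{s-1}\le2e$. Therefore $\mathbf E[D]\le2es/k^{12}\le\sigma/2$. Changing one $T_i$ removes one summand of rank at most one and adds another, so it changes $D$ by at most 2. By (1), $\Pr[\text{not }E_1]\le100\exp(-\sigma^2/(8s))$.

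For $E_2$, (1) gives $\Pr[|T_i\cap J|<0.4k]\le e^{-0.02k}\le k^{-10}/2$. A second use of (1) gives $\Pr[\text{not }E_2]\le100\exp(-\sigma^2/(2s))$.

For $E_3$, the expected size of a set is $n/2$ and that of an intersection is $n/4$. By (1),
$$\Pr[\text{not }E_3]\le se^{-2k}+\binom{3s}2e^{-4.5k}=O(s^{-3/2}).$$

For $E_4$, there are at most $(2^n+1)^{200\sigma}=2^{O(s/k^9)}$ polynomials $u$. By (1), each of them violates the condition with probability at most $4\exp(-s/k^8)$. So $\Pr[\text{not }E_4]\le\exp(-\Omega(s/k^8))$.

Thus all four events hold with probability $1-O(s^{-3/2})$. Assume they do. By $E_3$, the $T_i$ are distinct, $h[\bar T_i]=1$ for all $i$, and $h[\bar R_j]=0$ for all $j$. Let $f\in\mathbb P_{n,s}$ agree with $h$ on the examples.

*Few monomials of $f$ are short.* Fix a window $J$. By step 1 and Lemma 2, the matrix $(f_{J,U}[\{v,w\}])_{v,w\in L_J}$ equals $G_{J,U}$. Each monomial in the bucket contributes a summand of rank at most one. So both $f$ and $h$ have at least $\operatorname{rank}G_{J,U}$ monomials in bucket $U$.

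By $E_1$, we can therefore pair at least $s-\sigma$ monomials of $f$ with distinct monomials of $h$ that have the same intersection with $J$. At most $\sigma$ monomials of each polynomial are unpaired. With $E_2$, at most $2\sigma$ monomials $T\in f$ have $|T\cap J|<0.4k$. A short monomial satisfies this inequality for some window. Hence $f$ has at most $200\sigma$ short monomials.

The pairing also gives $\sum_{T\in f}|T\cap J|\ge\sum_i|T_i\cap J|-\sigma k$. Summing over the windows,
$$\mathrm{len}(f)\ge\mathrm{len}(h)-\sigma n.\tag{2}$$

*Most $T_i$ contain a long monomial of $f$.* Write $f=u+w$, where $u$ is the sum of the short monomials, and put $\rho=\rho(u)$. By $E_3$, each monomial of $w$ is contained in at most one of the $3s$ sets. So $w$ is 1 on at most $s$ examples of step 2. On the other hand, $w[\bar T_i]=1$ whenever $u[\bar T_i]=0$, and $w[\bar R_j]=1$ whenever $u[\bar R_j]=1$. By $E_4$,
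$$s\ge(s-\rho s-\Delta)+(2\rho s-\Delta),$$
so $\rho s\le2\Delta$. By $E_4$ again, the set $I=\{i:u[\bar T_i]=0\}$ has at least $s-3\Delta$ elements.

For each $i\in I$ we have $w[\bar T_i]=1$, so we can choose a long monomial $T_i'\in f$ with $T_i'\subseteq T_i$. By $E_3$, these monomials are distinct.

*Most of these containments are equalities.* Let $d$ be the number of $i\in I$ with $T_i'\ne T_i$. Apart from the $T_i'$, the polynomial $f$ has at most $3\Delta$ monomials. Hence
$$\mathrm{len}(f)\le\mathrm{len}(h)-d+3\Delta n.$$
With (2), this gives $d\le(3\Delta+\sigma)n$. Therefore
$$|h\setminus f|\le3\Delta+d=O(s/k^3).$$
By step 3 and Lemma 6, $f=h$. ∎

*Proof of Theorem 1, item 1.* We may assume that $s$ is large. Since $s\le2^{n/200}$, we have $100k\le n$. Apply Lemma 5 to a random polynomial $h$, and Lemma 8 to the resulting random polynomial $g$ in $100k$ variables. With probability $1-O(s^{-3/2})$,
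$$\mathrm{TD}_{n,s}(h)\le O(s\log^2k)+X,\qquad\text{where }\mathbf E[X]=O(ns/\log s).$$
By Lemma 4,
$$\mathrm{ATD}(n,s)=O\left(s\log^2k+\frac{ns}{\log s}+n\sqrt s\right)=O\left(\frac{ns}{\log s}+s(\log\log s)^2\right).\qquad∎$$

## References

[1] M. Anthony, G. Brightwell and J. Shawe-Taylor. On specifying Boolean functions by labelled examples. *Discrete Applied Mathematics* 61, 1995.

[2] F. J. Balbach. Teaching classes with high teaching dimension using few examples. *COLT*, 2005.

[3] N. H. Bshouty. Almost optimal proper learning and testing polynomials. arXiv:2202.03207, 2022.

[4] H. Buhrman and R. de Wolf. Communication complexity lower bounds by polynomials. *CCC*, 2001.

[5] T. S. Chow. Testing software design modeled by finite-state machines. *IEEE Transactions on Software Engineering* 4, 1978.

[6] M. Clausen, A. Dress, J. Grabmeier and M. Karpinski. On zero-testing and interpolation of $k$-sparse multivariate polynomials over finite fields. *Theoretical Computer Science* 84, 1991.

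[7] S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences* 50, 1995.

[8] J. S. Kang, Y. E. Erginbas, L. Butler, R. Pedarsani and K. Ramchandran. Learning to understand: Identifying interactions via the Möbius transform. *NeurIPS*, 2024.

[9] E. Kushilevitz, N. Linial, Y. Rabinovich and M. Saks. Witness sets for families of binary vectors. *Journal of Combinatorial Theory, Series A* 73, 1996.

[10] H. K. Lee, R. A. Servedio and A. Wan. DNF are teachable in the average case. *Machine Learning* 69, 2007. Preliminary version in *COLT*, 2006.

[11] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[12] R. M. Roth and G. M. Benedek. Interpolation and approximation of sparse multivariate polynomials over GF(2). *SIAM Journal on Computing* 20, 1991.

[13] R. E. Schapire and L. M. Sellie. Learning sparse multivariate polynomials over a field with queries and counterexamples. *Journal of Computer and System Sciences* 52, 1996.

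[14] A. Shinohara and S. Miyano. Teachability in computational learning. *New Generation Computing* 8, 1991.

[15] M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory* 42, 1996.

[16] M. P. Vasilevskii. Failure diagnosis of automata. *Cybernetics* 9, 1973.
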